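# Adaptive Huber trace regression with unknown row and column covariances: sharp rates and the cost of non-separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Peng, Lian and Liu bounded the error of penalized Huber trace regression when the noise has a finite $(1+\delta)$-th moment and the design covariance is well conditioned. We show that unknown row and column correlations of any strength can be handled in polynomial time. Let $\kappa$ be the factor by which the covariance differs from a Kronecker product. For a $d_1\times d_2$ parameter of rank $r$, our estimator has prediction error of order $\{\kappa^2r(d_1+d_2)/n\}^{\delta/(1+\delta)}$, whatever the condition number. For every Kronecker covariance, we determine the minimax Frobenius error up to constants and attain it without knowing the covariance. We also prove that low-degree polynomial estimators cannot improve the factor $\kappa^2r$ in a high-dimensional range of sample sizes.

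*MSC:* 62J05, 62H12

*Keywords:* Huber loss; Low-rank matrix; Separable covariance; Minimax rate; Low-degree polynomials

## 1. Introduction

Financial and environmental measurements often have tails too heavy for least squares. The loss of Huber [13] limits the influence of large residuals, at the price of a bias when the errors are skewed. Catoni [6] and Sun et al. [24] showed how to control this bias by letting the truncation level grow with the sample size.

In many of these applications a covariate is a matrix, for example hours by pollutants. A standard model for such data is the trace regression

$$Y_i=\langle X_i,\Theta^*\rangle+\varepsilon_i,\tag{1}$$

where $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank at most $r\le\min(d_1,d_2)$. Put $d=d_1+d_2$. Let $\rho_l$ and $\rho_u$ be the smallest and largest eigenvalues of $\Sigma=\mathbb E[\mathrm{vec}(X)\mathrm{vec}(X)^\top]$.

Tan et al. [25] combined the Huber loss with a nonconvex spectral penalty. For errors with a $(1+\delta)$-th moment, $0<\delta\le1$, their Theorem 2 gives

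$$\|\hat\Theta-\Theta^*\|_F\le\frac{C\sqrt r}{2\kappa_l-\eta_-}\Big(\frac dn\Big)^{\delta/(1+\delta)}\tag{2}$$

with probability at least $1-2\cdot7^{-d}$. Here $\eta_-$ measures the concavity of the penalty, and $\kappa_l$ is a restricted strong convexity constant, which they take to be of order $\rho_l$. Related bounds have since been obtained for distributed data [28] and tensors [23]. Root-$n$ rates under other assumptions on the errors appear in [7,9,22].

These guarantees deteriorate with the conditioning of $\Sigma$. Matrix covariates, however, tend to be strongly correlated along both rows and columns, and the two condition numbers multiply. Several works address general designs. Law et al. [16] obtain prediction bounds with no eigenvalue condition, and Li and Neykov [18] characterize minimax prediction rates under finite variance, but neither method is known to be tractable. Lee et al. [17] give nearly instance-optimal bounds for a known design distribution. For sparse vectors, Kelner et al. [15] learn a diagonal rescaling for the Lasso and give low-degree evidence that learning it has a cost.

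This paper makes three contributions.

1. We replace $\rho_u/\rho_l$ by the factor $\kappa$ between $\Sigma$ and an *unknown* Kronecker product. A convex estimator has prediction error $O\{(\kappa^2rd/n)^{\delta/(1+\delta)}\}$ as soon as $n\gtrsim\kappa^2rd$. Under the assumptions of [25], this also lowers $\sqrt r$ in (2) to $r^{\delta/(1+\delta)}$.
2. For every separable $\Sigma$, that is, for $\kappa=1$, we find the minimax Frobenius error as an explicit function of the two spectra. We attain it in polynomial time with $\Sigma$ unknown.
3. We prove a lower bound for low-degree estimators that matches the factor $\kappa^2r$ up to a constant.

Several ingredients are borrowed. Weighted nuclear norms are familiar from matrix completion [20]. Our weights come from the flip-flop or operator scaling iteration [8,10,11], whose target for non-separable covariances is studied in [12]. Splitting off large eigenvalues is used in [15], and a robust one-step correction followed by spectral truncation is used in [17]. Negatively spiked covariances serve as hard instances for sparse regression in [3,15]. The low-degree framework for estimation is that of [21], and comparing the planted norm with a simpler one is in the spirit of [5].

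Section 2 states the results, Section 3 gives the algorithms, and Section 4 concludes. The proofs are in Appendix A.

## 2. Methodology and main results

### 2.1. Notations

The operator, nuclear and Frobenius norms are $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The prediction norm is $\|\Theta\|_\Sigma=(\mathbb E\langle X,\Theta\rangle^2)^{1/2}$. For a set $T$ of matrices, $w(T)=\mathbb E\sup_{\Delta\in T}|\langle G,\Delta\rangle|$, where $\mathrm{vec}(G)\sim N(0,\Sigma)$.

The observations are i.i.d. and are divided into three batches, each of size $n$. With $\delta$ and $\sigma$ as in (C1) below, put

$$\gamma=\frac{\delta}{1+\delta},\qquad \alpha_k=\sigma\Big(\frac nk\Big)^{1/(1+\delta)},\qquad \phi_k=\sigma\Big(\frac kn\Big)^{\gamma}=\frac{k\alpha_k}{n}.$$

Unless stated otherwise, positive constants $c,C,\dots$ depend only on $\delta$ and on the constant $K$ in (C3).

### 2.2. Methodology and main results

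Let $l_\alpha(x)=x^2$ for $|x|\le\alpha$ and $l_\alpha(x)=2\alpha|x|-\alpha^2$ otherwise. Then $\psi_\alpha=l_\alpha'/2$ clips its argument to $[-\alpha,\alpha]$. On a given batch, write

$$L_k(\Theta)=\frac1n\sum_{i=1}^n l_{\alpha_k}(Y_i-\langle X_i,\Theta\rangle).$$

Algorithm 1 in Section 3 computes positive definite weights $\hat A,\hat B$ from the first batch. On the second batch, let $\hat\Theta_k$ minimize

$$L_k(\Theta)+\lambda\|\hat A^{1/2}\Theta\hat B^{1/2}\|_*\tag{3}$$

up to an additive error of at most $\phi_k^2$. We use the following conditions.

**(C1)** $\mathbb E[\varepsilon|X]=0$. For some $\delta\in(0,1]$, the function $\nu(X)=\mathbb E[|\varepsilon|^{1+\delta}|X]$ satisfies $(\mathbb E\nu(X)^2)^{1/2}\le\sigma^{1+\delta}$.

**(C2)** $B_0\otimes A_0\preceq\Sigma\preceq\kappa\,B_0\otimes A_0$ for some $\kappa\ge1$ and some unknown positive definite matrices $A_0,B_0$.

**(C3)** $\mathbb E\exp\{\langle X,\Theta\rangle^2/K^2\}\le2$ whenever $\|\Theta\|_\Sigma\le1$.

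**Remark 1.** These conditions cover the setting of [25]. The quantity $\mathbb E\nu(X)^2$ is their constant $K_\varepsilon$, and the case $\delta>1$ reduces to $\delta=1$ by Jensen's inequality. Their design assumptions give (C3), and (C2) with $\kappa=\rho_u/\rho_l$. Conversely, $\kappa=1$ allows $\rho_u/\rho_l$ to be arbitrarily large.

The first proposition controls the gradient and the curvature of the loss.

**Proposition 1.** *Assume (C1) and (C3). Let $T\subset\{\|\Delta\|_\Sigma\le1\}$, $k\ge\max\{1,w(T)^2\}$ and $n\ge Ck$. There are constants $c_0\le1\le C_0$ such that, with probability at least $1-e^{-2k}$,*

$$\sup_{\Delta\in T}|\langle\nabla L_k(\Theta^*),\Delta\rangle|\le C_0\phi_k,\tag{4}$$

*and, for all $0<R\le\alpha_k$ and all $\Delta\in T$ with $\|\Delta\|_\Sigma=1$,*

$$L_k(\Theta^*+R\Delta)-L_k(\Theta^*)\ge c_0R^2-C_0\phi_kR.\tag{5}$$

The second describes the balanced covariate $\tilde X=\hat A^{-1/2}X\hat B^{-1/2}$ and its second moment matrix $\tilde\Sigma$, with the weights held fixed.

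**Proposition 2.** *Assume (C2) and (C3), and let $k\ge\kappa d$ and $n\ge Ck$. With probability at least $1-e^{-2k}$, Algorithm 1 stops within $Cd\log(2\kappa)$ rounds, and*

$$\frac{I}{8\kappa^2}\preceq\tilde\Sigma\preceq8\kappa^2I,\qquad \mathbb E\tilde X\tilde X^\top\preceq4d_2I,\qquad \mathbb E\tilde X^\top\tilde X\preceq2d_1I.\tag{6}$$

Together they yield the general upper bound.

**Theorem 1.** *Assume (C1)–(C3). There are constants $C_1,C_2,C_3$ such that, if $k\ge C_1\kappa^2rd$, $n\ge C_2k$ and $\lambda=C_3\phi_k\sqrt{d/k}$, then with probability at least $1-e^{-k}$,*

$$\sqrt{\rho_l}\,\|\hat\Theta_k-\Theta^*\|_F\le\|\hat\Theta_k-\Theta^*\|_\Sigma\le C\sigma\Big(\frac kn\Big)^{\delta/(1+\delta)}.$$

*If $\kappa A_0$ and $B_0$ are known and used as the weights in (3), then $k\ge C_1\kappa rd$ suffices.*

Neither $r$ nor $\kappa$ has to be known.

**Corollary 1.** *Assume (C1)–(C3) and $n\ge C\kappa^2rd$. With probability at least $1-e^{-2d}$, the estimator selected by the validation rule of Section 3 has prediction error at most $C\sigma(\kappa^2rd/n)^{\delta/(1+\delta)}$.*

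The Frobenius bound in Theorem 1 charges every direction at the smallest eigenvalue. For $\Sigma=B_0\otimes A_0$ we can find the exact dependence on the spectrum. Let $a_1\le a_2\le\cdots$ and $b_1\le b_2\le\cdots$ be the eigenvalues of $A_0$ and $B_0$. Let

$$\mathcal I=\{(i,j):\min(i,j)\le r\},\qquad m=|\mathcal I|=r(d-r).$$

Sort the numbers $1/(a_ib_j)$, $(i,j)\in\mathcal I$, as $\mu_1\ge\dots\ge\mu_m$, and define

$$\mathcal E_t=\sigma\sqrt{\mu_1}\Big(\frac tn\Big)^{\gamma}+\sigma\max_{1\le k\le m}\Big(\frac{\mu_1+\dots+\mu_k}{k}\Big)^{1/2}\Big(\frac kn\Big)^{\gamma}.\tag{7}$$

**Theorem 2.** *Fix any law of $X$ satisfying (C3) and (C2) with $\kappa=1$. Let $t\ge3$ be an integer.*

*(i) Assume (C1), $t\ge d$ and $n\ge C(rd+t)$. With probability at least $1-e^{-t}$, the output of Algorithm 2 satisfies $\|\check\Theta-\Theta^*\|_F\le C\mathcal E_t$. The same holds for all $t\ge\log d$ if the constants may also depend on $d/\min(d_1,d_2)$.*

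*(ii) Let $t\le n$. For every estimator, even one that knows the law of $X$, there are a matrix $\Theta^*$ of rank at most $r$ and errors satisfying (C1) for which the Frobenius error is at least $c\mathcal E_t$ with probability greater than $e^{-t}$.*

**Remark 2.** For $\delta=1$, the second term of (7) equals $\sigma(\sum_k\mu_k/n)^{1/2}$. For $\delta<1$ it is of order $\max_k\sqrt{\mu_k}\,\phi_k$, because $\sum_{j\le k}j^{-2\gamma}\le Ck^{1-2\gamma}$. Thus all scales of the spectrum add up under finite variance, whereas a single scale determines the error under infinite variance.

**Remark 3.** Let $d_1=d_2=p$, and let $A_0=B_0$ be the covariance of differenced white noise, so that $a_i\asymp(i/p)^2$. Then $\mu_1\asymp\sum_k\mu_k\asymp p^4$. At the confidence level of (2), the minimax error is of order $\sigma p^2(p/n)^\gamma$ for every rank, and we attain it once $n\gtrsim rp$. With $\kappa_l\asymp\rho_l$, the right side of (2) is at least of order $p^4\sqrt r\,(p/n)^\gamma$, and Proposition 2 of [25] requires $n\gtrsim rp^5$.

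Theorem 1 pays $\kappa^2$ for learned weights and $\kappa$ for known ones. The last theorem indicates that the square cannot be avoided. An estimator *has degree $D$* if its entries are polynomials of degree at most $D$ in the entries of $X_1,\dots,X_n$. The coefficients may be arbitrary measurable functions of $Y_1,\dots,Y_n$.

**Theorem 3.** *Let $d_1=d_2=p$, $\kappa\ge3$ and $D\ge1$, and suppose that $n\,r^2(r+D)^2D^2\le cp^2$. There is a prior on models satisfying (C1)–(C3), with Gaussian covariates, $\rho_l=\kappa^{-2}$ and $\operatorname{rank}\Theta^*=r$, under which every estimator of degree $D$ satisfies*

$$\mathbb E\|\hat\Theta-\Theta^*\|_\Sigma^2\ge\rho_l\,\mathbb E\|\hat\Theta-\Theta^*\|_F^2\ge c\,\sigma^2\Big(\frac{\kappa^2rd}{n}\Big)^{2\delta/(1+\delta)}.$$

**Remark 4.** For polylogarithmic $D$, the ranges of Theorems 1 and 3 overlap whenever $\kappa^2r^5\le d/\mathrm{polylog}(d)$. Theorem 3 is an unconditional statement about polynomials. For general polynomial-time algorithms it is evidence in the usual sense [29], and not a proof.

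## 3. Computational algorithm

On a given batch, let

$$\Phi_n(M)=\frac1n\sum_iX_iMX_i^\top,\qquad\Psi_n(M)=\frac1n\sum_iX_i^\top MX_i.$$

**Algorithm 1 (balancing, first batch).**

1. Set $A=\Phi_n(I)/d_2$.
2. Set $B=\Psi_n(A^{-1})/d_1$ and $A^+=\Phi_n(B^{-1})/d_2$.
3. If $A^+\preceq2A$, return $(\hat A,\hat B)=(A,B)$. Otherwise replace $A$ by $A^+$ and go to step 2.

**Validation rule.** On the second batch, compute $\hat\Theta_k$ for $k=2^jC_1d$, $0\le j\le\lceil\log_2d\rceil$, together with an unpenalized minimizer of $L_{2d^2}$. Return the candidate with the smallest value of $L_{4d}$ on the third batch.

The next algorithm corrects a pilot estimator. It clips less in the directions that weigh more in the Frobenius loss.

**Algorithm 2 (multilevel correction, given $r$ and $t$).**

1. Compute the pilot $\hat\Theta=\hat\Theta_k$ with $k=C_1rd+3t$.
2. On the second batch, compute $\check A=\Phi_n(\hat B^{-1})$ and $\check B=\Psi_n(\hat A^{-1})/\operatorname{tr}(\hat A^{-1}\check A)$. Diagonalize them as $\check A=UD_aU^\top$ and $\check B=VD_bV^\top$, with increasing eigenvalues $\check a_i$ and $\check b_j$.
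3. Pass to the coordinates $X'=D_a^{-1/2}U^\top XVD_b^{-1/2}$ and $\Theta'=D_a^{1/2}U^\top\Theta VD_b^{1/2}$. Call $1/(\check a_i\check b_j)$ the weight of position $(i,j)$.
4. Let $k_l=2^lt$ for $l=0,1,\dots$, up to the first $l$ with $k_l\ge rd$. On the third batch, compute
$$M_l=\hat\Theta'+\frac1n\sum_i\psi_{\alpha_{k_l}}(Y_i-\langle X_i,\hat\Theta\rangle)X_i'.$$
5. Let $\mathcal I_l$ consist of the $\min(k_l,m)$ heaviest positions in $\mathcal I$, and let $\mathcal J_l$ consist of the positions with $r<i,j\le\lceil k_l/r\rceil$. Replace the submatrix of $M_l$ on $\mathcal J_l$ by a best approximation of rank at most $r$.
6. Take entry $(i,j)$ of $\check\Theta'$ from $M_l$, where $l$ is the first level with $(i,j)\in\mathcal I_l\cup\mathcal J_l$. Transform back to obtain $\check\Theta$.

Problem (3) is a semidefinite program. All other steps are matrix products, inversions and spectral decompositions. Our running-time claims refer to real arithmetic.

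## 4. Concluding remarks

Row and column correlations do not increase the order of the sample size needed for Huber trace regression, and their effect on the Frobenius error is given by (7). Departure from separability multiplies the effective dimension by $\kappa^2$. The paper is theoretical, and we report no numerical study.

Some questions remain open. We do not know the optimal dependence on $\kappa$ outside the range of Theorem 3. Theorem 2(i) does not cover the lowest confidence levels. As in [25], the tuning uses the moment parameters of the noise.

## Appendix A. Proofs of the main results

We use three known facts. In the first two, $T\subset\{\|\Delta\|_\Sigma\le1\}$ and $t\ge1$.

**(F1)** (Talagrand's comparison theorem; see [19].) Let $S$ be a random linear functional with $\mathbb P(|S(\Delta)|>x\|\Delta\|_\Sigma)\le2e^{-x^2/a^2}$ for all $\Delta$ and $x>0$. Then $\mathbb E\sup_T|S|\le Caw(T)$, and $\sup_T|S|\le Ca(w(T)+\sqrt t)$ with probability at least $1-e^{-t}$.

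**(F2)** ([19].) Under (C3), with probability at least $1-e^{-t}$,
$$\sup_{\Delta\in T}\Big|\Big(\frac1n\sum_i\langle X_i,\Delta\rangle^2\Big)^{1/2}-\|\Delta\|_\Sigma\Big|\le C\,\frac{w(T)+\sqrt t}{\sqrt n}.$$

**(F3)** ([2].) A centered Gaussian $d_1\times d_2$ matrix $G$ with $v^2=\|\operatorname{Cov}(\mathrm{vec}\,G)\|_{op}$ satisfies
$$\mathbb E\|G\|_{op}\le C\big(\|\mathbb EGG^\top\|_{op}^{1/2}+\|\mathbb EG^\top G\|_{op}^{1/2}+v\log^{3/2}d\big).$$

We also need an elementary inequality. With $\chi(u)=\min(u^2,|u|)$,

$$e^{uf-u^2}\le1+uf+2\chi(u)e^{f^2/4}\qquad(u,f\in\mathbb R).\tag{8}$$

For $|u|\le1$, use Taylor's formula. The second derivative of the left side in $u$ is $(y^2-2)e^{-y^2/4}e^{f^2/4}\le e^{f^2/4}$, where $y=f-2u$. For $|u|>1$, use $e^{uf-u^2}\le e^{f^2/4}$ and $|f|\le e^{f^2/4}$.

By scaling, we take $\sigma=1$ in the proofs of all upper bounds.

**Proof of Proposition 1.** Write $\alpha=\alpha_k$ and $\xi=\psi_\alpha(\varepsilon)$. By (C1),

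$$\mathbb E[\xi^2|X]\le\alpha^2(k/n)\nu(X),\qquad|\mathbb E[\xi|X]|\le\phi_k\nu(X).$$

Since $0\le\xi^2/\alpha^2\le1$, the event $\Omega=\{\sum_i\xi_i^2\le6\alpha^2k\}$ fails with probability at most $e^{(e-1)k-6k}\le e^{-4k}$.

Let $f=\langle X,\Delta\rangle/K$ with $\|\Delta\|_\Sigma=1$, and let $S(\Delta)=\sum_i(\xi_if_i-\mathbb E\xi f)$. Cauchy–Schwarz gives $\mathbb E[\nu(X)e^{f^2/4}]\le2$. Applying (8) with $u=s\xi$, we get

$$\mathbb E\exp\Big(sS(\Delta)-s^2\sum_i\xi_i^2\Big)\le e^{4s^2\alpha^2k}\qquad(s\in\mathbb R).$$

Hence $\mathbb E[e^{sS(\Delta)}1_\Omega]\le e^{10s^2\alpha^2k}$, and (F1) applies to $S1_\Omega$ with $a=C\alpha\sqrt k$. So $\sup_T|S|1_\Omega\le C\alpha k=Cn\phi_k$ with probability at least $1-e^{-4k}$. Also $|\mathbb E\xi\langle X,\Delta\rangle|\le\phi_k$ on $T$. This proves (4).

For (5), let $F(\Delta)=n^{-1}\sum_i\min(\langle X_i,\Delta\rangle^2,1/4)$. By (C3) and the Paley–Zygmund inequality, $\mathbb EF(\Delta)\ge3c_0$ when $\|\Delta\|_\Sigma=1$, for some $c_0>0$. Symmetrization, contraction and (F1) give $\mathbb E\sup_T|F-\mathbb EF|\le Cw(T)/\sqrt n$. By the bounded differences inequality, $\sup_T|F-\mathbb EF|\le C\sqrt{k/n}\le c_0$ with probability at least $1-e^{-4k}$.

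The remainder $l_\alpha(\varepsilon-x)-l_\alpha(\varepsilon)+2\psi_\alpha(\varepsilon)x$ is always nonnegative. It is at least $\min(x^2,\alpha^2/4)$ when $|\varepsilon|\le\alpha/2$. On $\Omega$, at most $24k$ indices have $|\varepsilon_i|>\alpha/2$. For $R\le\alpha$, the average remainder at $x=R\langle X_i,\Delta\rangle$ is therefore at least $R^2(F(\Delta)-6k/n)\ge c_0R^2$. Together with (4), this gives (5). □

**Proof of Proposition 2.** For invertible $P,Q$, steps 2 and 3 of Algorithm 1 commute with the substitution $X\mapsto PXQ$, $A\mapsto PAP^\top$, $B\mapsto Q^\top BQ$. This substitution changes $\tilde X$ only by orthogonal factors on the two sides. We may thus assume $I\preceq\Sigma\preceq\kappa I$, provided that we allow any positive definite matrix in place of $I$ in step 1.

The rank-one matrices with $\|\Delta\|_\Sigma=1$ have width at most $\sqrt{2\kappa d}$. By (F2), with probability at least $1-e^{-2k}$, the average $n^{-1}\sum_i(x^\top X_iy)^2$ is within a factor 2 of its mean for all $x,y$. Expanding $M\succeq0$ in its eigenvectors gives

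$$\tfrac12\operatorname{tr}(M)I\preceq\tfrac12\mathbb EXMX^\top\preceq\Phi_n(M)\preceq2\kappa\operatorname{tr}(M)I\tag{9}$$

simultaneously for all such $M$, and likewise for $\Psi_n$.

Every iterate $A$ therefore has condition number at most $4\kappa$. Put $\tau=\operatorname{tr}(A^{-1})/d_1$. The spectrum of $\tau A$ lies in $[1/(4\kappa),4\kappa]$, and that of $B/\tau$ lies in $[1/2,2\kappa]$. So in every round

$$(8\kappa)^{-1}I\preceq B\otimes A\preceq8\kappa^2I.\tag{10}$$

This gives the first part of (6). The other two parts follow from (9), because at termination $\Psi_n(A^{-1})=d_1B$ and $\Phi_n(B^{-1})\preceq2d_2A$.

To bound the number of rounds, we use the potential argument of [11]. By (10), the potential $d_1^{-1}\log\det A+d_2^{-1}\log\det B$ stays in an interval of length $\log(64\kappa^3)$. The identity $\operatorname{tr}(A^{-1}\Phi_n(B^{-1}))=\operatorname{tr}(B^{-1}\Psi_n(A^{-1}))$ shows that the eigenvalues $x_i$ of $A^{-1}A^+$ have mean one. If the test in step 3 fails, one of them exceeds 2. Then

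$$\sum_i\log x_i=\sum_i(\log x_i-x_i+1)\le\log2-1.$$

By the same identity, the next update of $B$ does not increase $\det B$. Each failed test thus lowers the potential by at least $0.3/d_1$. □

**Proof of Theorem 1.** Condition on a first batch for which (6) holds. Replace $X$ by $\tilde X$ and $\Theta$ by $\hat A^{1/2}\Theta\hat B^{1/2}$. This preserves ranks, prediction norms, (C1) and (C3), and it turns the penalty into $\lambda\|\Theta\|_*$. We drop the tildes and set

$$T=\{\Delta:\|\Delta\|_\Sigma\le1,\ \|\Delta\|_*\le H\}.$$

*Step 1: the width of $T$.* Let $h$ be the number of eigenvalues of $\Sigma$ above $d/\log^3d$. Since $\operatorname{tr}\Sigma\le2d_1d_2$, we have $h\le d\log^3d$. If $h>0$, then (6) forces $8\kappa^2>d/\log^3d\ge c\log^3d$. In either case $h\le C\kappa^2d$.

Split the Gaussian matrix in the definition of $w$ as $G_1+G_2$, where $G_1$ is its projection on these $h$ eigendirections. Then $\mathbb E\sup_T|\langle G_1,\Delta\rangle|\le\sqrt h$. By (F3) and (6), $\mathbb E\|G_2\|_{op}\le C\sqrt d$. Hence $w(T)\le\frac12C'\sqrt d(\kappa+H)$ for a constant $C'\ge2$.

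Choose $H=\sqrt{k/d}/C'$. For $C_1$ large, $H\ge6\sqrt{8\kappa^2r}$. It follows that

$$w(T)^2\le k,\qquad H\ge6\sqrt{r/\lambda_{\min}(\Sigma)}.\tag{11}$$

With the known weights, we have $\kappa^{-1}I\preceq\Sigma\preceq I$ and $w(T)\le H\sqrt{2d}$. Then (11) already holds for $k\ge C_1\kappa rd$.

*Step 2: localization.* Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is obtained by projecting $\Delta$ off both the column space and the row space of $\Theta^*$. Then $\operatorname{rank}\Delta_1\le2r$ and $\|\Delta_1\|_F\le\|\Delta\|_F$. For $\Delta\in T$ and $R>0$, (11) gives

$$\|\Theta^*+R\Delta\|_*-\|\Theta^*\|_*\ge R(\|\Delta\|_*-2\|\Delta_1\|_*)\ge R(\|\Delta\|_*-H/2).$$

Take $\lambda=4C_0\phi_k/H$, which defines $C_3$, and $R=4C_0\phi_k/c_0$. For $C_2$ large, $R\le\alpha_k$. Work on the event of Proposition 1, and let $\Delta$ lie on the boundary of $T$. We bound from below the increase of (3) between $\Theta^*$ and $\Theta^*+R\Delta$.

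- If $\|\Delta\|_*=H$, convexity and (4) give at least $-C_0\phi_kR+2C_0\phi_kR$.
- If $\|\Delta\|_\Sigma=1$, then (5) gives at least $c_0R^2-3C_0\phi_kR$.

Both bounds equal $C_0\phi_kR>\phi_k^2$. By convexity, the increase exceeds $\phi_k^2$ everywhere outside $\Theta^*+RT$. Hence $\|\hat\Theta_k-\Theta^*\|_\Sigma\le R$. The total failure probability is at most $2e^{-2k}\le e^{-k}$. □

**Proof of Corollary 1.** We may assume $C_1\ge4$. If $\kappa^2r\le d$, some $k$ on the grid lies between $C_1\kappa^2rd$ and $2C_1\kappa^2rd$, and Theorem 1 applies to it. Otherwise, apply Proposition 1 to the whole unit ball, whose squared width is at most $d_1d_2$. By (5) and convexity, the unpenalized candidate has error at most $C\phi_{d^2}$. In both cases the smallest error $R_*$ among the candidates is at most $C\phi_{\kappa^2rd}$, except with probability $e^{-4d}$.

On the third batch, apply Proposition 1 with $k=4d$ to the normalized errors of the candidates. Since $l_\alpha'$ is 2-Lipschitz, (4) and (F2) show that the best candidate has excess loss at most $2R_*^2+C_0\phi_{4d}R_*$.

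Let $R_0=C(R_*+\phi_{4d})$ with $C$ large. Then $R_0\le\alpha_{4d}$, since $n/d$ is large. By (5) at $R_0$ and convexity, every candidate with error above $R_0$ has a larger excess loss than the best one, and so is not selected. The failure probabilities sum to at most $3e^{-4d}\le e^{-2d}$. □

For Theorem 2, a worst-case bound at each level would lose a logarithm when $\delta<1$. The next lemma shows that one noise law cannot be unfavorable at many levels at once.

**Lemma 1.** *Let $(X_i,\xi_i)$ be i.i.d., where $X$ satisfies (C3) with $\Sigma\preceq2I$ and $\nu_\xi(X)=\mathbb E[|\xi|^{1+\delta}|X]$ has $L^2$ norm at most $C$. Let $t\ge1$ and $k_l=2^lt$. Let $\mathcal N_l$ be a set of at most $e^{Ck_l}$ matrices of unit Frobenius norm, and put*

$$W_l=\frac1n\sum_i\psi_{\alpha_{k_l}}(\xi_i)X_i-\mathbb E\xi X.$$

*There are numbers $q_l\in(0,1]$, with $\sum_lq_l\le C'$ if $\delta<1$, such that with probability at least $1-e^{-3t}$,*

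$$\max_{\Delta\in\mathcal N_l}\langle W_l,\Delta\rangle\le C'\sqrt{q_l}\,\phi_{k_l}\quad\text{for all }l\ge0.$$

**Proof.** Suppose first that $\delta<1$. Put $\eta=(1-\delta)/4$ and $\beta_l=\alpha_{k_l}$, and define

$$g_l(X)=\beta_l^{1+\delta}\,\mathbb E[\chi(\xi/\beta_l)|X]\le\nu_\xi(X),\qquad Q_l=\mathbb Eg_l(X).$$

The sequence $\beta_l$ is geometric, so $\sum_l\min(\xi^2\beta_l^{\delta-1},|\xi|\beta_l^\delta)\le C|\xi|^{1+\delta}$. Thus $\sum_lQ_l\le C$. Set

$$q_l=\min\Big\{1,\ 2^{-\eta l}+\sum_{j\ge0}2^{-\eta j}Q_{l+j}\Big\}.$$

Then $\sum_lq_l\le C$, $Q_{l+j}\le C2^{\eta j}q_l$ and $q_lk_l\ge2^{l/2}t$.

Fix $l$. Choose $j\ge0$ with $2^j\le q_l^{-(1+\delta)/2}<2^{j+1}$, and put $\beta=\beta_{l+j}$. Then $\beta\le\beta_l$ and $\beta\asymp\beta_l\sqrt{q_l}$.

For $\Delta\in\mathcal N_l$, let $f=c\langle X,\Delta\rangle$, with $c$ so small that $\mathbb Ee^{f^2/\eta}\le2$. Let $u=\psi_{\beta_l}(\xi)/\beta$. Both $\chi(u)$ and $|u-\xi/\beta|$ are at most $\chi(\xi/\beta)$. So (8) gives $e^{uf-u^2}\le1+\xi f/\beta+3\chi(\xi/\beta)e^{f^2/4}$, and therefore

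$$\log\mathbb E\exp\Big(\frac{cn}{\beta}\langle W_l,\Delta\rangle-\sum_iu_i^2\Big)\le3k_{l+j}\,\mathbb E[g_{l+j}e^{f^2/4}].\tag{12}$$

By Hölder's inequality,

$$\mathbb E[g_{l+j}e^{f^2/4}]\le Q_{l+j}^{1-\eta}\big(\mathbb E[\nu_\xi e^{f^2/(4\eta)}]\big)^\eta\le CQ_{l+j}^{1-\eta}.$$

The right side of (12) is thus at most $Ck_l2^{(1+\eta)j}q_l^{1-\eta}$. This is at most $Ck_l$, because $(1+\eta)(1+\delta)/2\le1-\eta$.

Next, $\psi_{\beta_l}(\xi)^2/\beta_l^2$ lies in $[0,1]$ and has mean at most $Q_lk_l/n$. Chernoff's bound gives $\sum_iu_i^2\le Cq_lk_l\beta_l^2/\beta^2\le Ck_l$, except with probability $e^{-5q_lk_l}$. Apply Markov's inequality to (12) and take a union bound over $\mathcal N_l$. Outside a further event of probability $e^{-5k_l}$,

$$\max_{\mathcal N_l}\langle W_l,\Delta\rangle\le C\beta k_l/n\le C\sqrt{q_l}\,\phi_{k_l}.$$

The failure probabilities sum over $l$ to at most $e^{-3t}$.

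For $\delta=1$, take $q_l=1$, $j=0$ and $\mathbb Ee^{f^2}\le2$. Cauchy–Schwarz bounds the right side of (12) by $Ck_l$, and the rest is unchanged. □

**Proof of Theorem 2(i).** *Step 1: the first two batches.* Except with probability $e^{-3t}$, the events used for Theorem 1 hold. Then $\|\hat\Theta-\Theta^*\|_\Sigma\le C$. In coordinates where $A_0=I$ and $B_0=I$, the weights $\hat A,\hat B$ have condition number at most 4.

In these coordinates, let $M=\hat B^{-1}$. We claim that on the second batch

$$\|\Phi_n(M)/\operatorname{tr}M-I\|_{op}\le C\sqrt{t/n},\tag{13}$$

and likewise for $\Psi_n(\hat A^{-1})$, except with total probability $e^{-3t}$.

For $t\ge d$, this follows from (F2) on rank-one matrices, as in (9). For bounded aspect ratio, note that $Z=XMX^\top/\operatorname{tr}M$ has mean $I$ and $\|Z\|_{op}\le4\|X\|_{op}^2/d_2$. A net argument shows that $\|X\|_{op}^2/d$ has bounded sub-exponential norm. Hence $\|\mathbb E(Z-I)^q\|_{op}\le q!\,C^q$ for $q\ge2$. The matrix Bernstein inequality [26, Theorem 6.2] then bounds the probability of a deviation $x\le1$ by $2de^{-cnx^2}$. This proves (13) for $t\ge\log d$.

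By (13), $\check A$ and $\check B$ equal $sA_0$ and $B_0/s$ for some $s>0$, up to factors $1\pm C\sqrt{t/n}$ in the semidefinite order. So the $k$-th largest weight on $\mathcal I$ is at most $2\mu_k$. Also, the second moment matrix $\Sigma'$ of $X'$ satisfies $\|\Sigma'-I\|_{op}\le C\sqrt{t/n}\le1/2$.

*Step 2: one level.* Condition on the first two batches. Put $\Delta'=\Theta^{*\prime}-\hat\Theta'$ and $\xi=\varepsilon+\langle X',\Delta'\rangle$. The pair $(X',\xi)$ satisfies the assumptions of Lemma 1. Before step 5 of the algorithm,

$$M_l-\Theta^{*\prime}=W_l+(\Sigma'-I)\Delta',$$

where $\Sigma'$ acts on matrices through vectorization. The last term has Frobenius norm at most $C\sqrt{t/n}\le C2^{-\gamma l}\phi_{k_l}$.

Let $T_l$ consist of the matrices of unit Frobenius norm that are either supported on $\mathcal I_l$, or supported on $\mathcal J_l$ with rank at most $2r$. If $\mathcal J_l$ is nonempty, then $r\lceil k_l/r\rceil\le2k_l$. The unit $s\times s$ matrices of rank at most $2r$ have a $1/4$-net of size at most $36^{2r(2s+1)}$ [4]. Both parts of $T_l$ thus have $1/4$-nets of size $e^{Ck_l}$; let $\mathcal N_l$ be their union. A matrix of rank at most $4r$ is a sum of two orthogonal matrices of rank at most $2r$. Hence $\sup_{T_l}\langle W_l,\cdot\rangle\le2\max_{\mathcal N_l}\langle W_l,\cdot\rangle$.

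If $\Theta$ has rank at most $r$ and $\bar M$ is a best rank-$r$ approximation of $\Theta+W$, then $\|\bar M-\Theta\|_F^2\le2\langle W,\bar M-\Theta\rangle$. By Lemma 1, after step 5 the squared error of $M_l$ on $\mathcal I_l\cup\mathcal J_l$ is therefore at most $C(q_l+2^{-2\gamma l})\phi_{k_l}^2$.

*Step 3: summing the levels.* We claim that a position $(i,j)$ outside $\mathcal I_l\cup\mathcal J_l$ has weight at most $2\mu_{k_l}$. This is clear if it belongs to $\mathcal I$. Otherwise $i,j>r$ and, say, $i>\lceil k_l/r\rceil$. Then the positions $(i',j')$ with $i'\le\lceil k_l/r\rceil$ and $j'\le r$ belong to $\mathcal I$, number at least $k_l$, and are all at least as heavy. This proves the claim.

The last level covers all positions, and $\|\Theta\|_F^2=\sum_{i,j}\Theta_{ij}'^2/(\check a_i\check b_j)$. With $\mu_k=0$ for $k>m$, we obtain

$$\|\check\Theta-\Theta^*\|_F^2\le C\mu_1\phi_t^2+C\sum_{l\ge0}\mu_{k_l}\phi_{k_l}^2(q_{l+1}+2^{-2\gamma l}).$$

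For $\delta<1$ the sum is at most $C\max_k\mu_k\phi_k^2$. For $\delta=1$ it is at most $C\sum_l\mu_{k_l}k_l/n\le C\sum_k\mu_k/n$. Both are at most $C\mathcal E_t^2$. The failure probability is at most $3e^{-3t}\le e^{-t}$. □

Both lower bounds use the following response laws. In their proofs we take $\sigma=3$ by scaling and let $n$ denote the total sample size, which changes only constants.

**Lemma 2.** *For each $\zeta>0$ there are laws $P_f$, $f\in\mathbb R$, with the following properties. Under $P_f$, $\mathbb EY=f$ and $\mathbb E|Y-f|^{1+\delta}\le3^{1+\delta}$. The probability $P_f(Y\ne0)$ is even in $f$ and at most $2(\zeta+|f|)^{1/\gamma}$. Moreover,*

$$\mathsf H^2(P_f,P_{f'}):=\int\big(\sqrt{dP_f}-\sqrt{dP_{f'}}\big)^2\le C(f-f')^2(\zeta+|f|+|f'|)^{1/\gamma-2}.$$

**Proof.** Put $s=\min(1,\zeta+|f|)$, $u=s^{1/\gamma}$ and $\theta=u(2-u)\in[u,2u]$. With probability $1-\theta$, let $Y=0$. With probability $\theta$, let $Y=(f+sg)/\theta$, where $g\sim N(0,1)$.

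The mean is $f$. If $s=1$, then $Y-f=g$. If $s<1$, then $|f|\le s$ and $\|Y-f\|_{L^{1+\delta}}\le1+2s\theta^{-\gamma}\le3$.

The root density is continuous and piecewise smooth in $f$. With $a=f/\theta$ and $b=s/\theta$, the Fisher information where $s<1$ is

$$I(f)=\frac{\theta'^2}{\theta(1-\theta)}+\theta\,\frac{a'^2+2b'^2}{b^2}.$$

The first term equals $4u'^2/\theta$. Since $|\theta'/\theta|\le1/(\gamma s)$, both $|a'|/b$ and $|b'|/b$ are at most $(1+1/\gamma)/s$. So $I(f)\le Cs^{1/\gamma-2}$. This also holds where $s=1$, since there $I(f)=1$. Finally, $\mathsf H(P_f,P_{f'})\le\frac12|\int_f^{f'}\sqrt I|$ and $1/\gamma\ge2$. □

**Proof of Theorem 2(ii).** We use the methods of Assouad and Le Cam [27, Chapter 2]. Given $X$, draw $Y$ from $P_{\langle X,\Theta^*\rangle}$, so that (C1) holds. Let $E_{ij}=(a_ib_j)^{-1/2}x_iy_j^\top$, where $x_i,y_j$ are the eigenvectors of $A_0,B_0$. These matrices are orthonormal for $\|\cdot\|_\Sigma$ and orthogonal for $\|\cdot\|_F$.

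Fix $k\le m$, and consider the positions that carry $\mu_1,\dots,\mu_k$. Either those in the first $r$ rows or those in the first $r$ columns have total weight $W\ge\frac12\sum_{j\le k}\mu_j$. Call that set $\mathcal S$. For signs $\omega_{ij}$, let

$$\Theta_\omega=\zeta k^{-1/2}\sum_{(i,j)\in\mathcal S}\omega_{ij}E_{ij}.$$

Then $\operatorname{rank}\Theta_\omega\le r$ and $\|\Theta_\omega\|_\Sigma\le\zeta$.

By Lemma 2, Cauchy–Schwarz and (C3), changing one sign changes the law of $(X,Y)$ by $\mathsf H^2\le C\zeta^{1/\gamma}/k$. For $\zeta=c(k/n)^\gamma$, the laws of the two samples are then within total variation $1/2$. Under uniform signs, every estimator gets each sign wrong with probability at least $1/4$. The total weight of the wrong signs lies in $[0,W]$ and has mean at least $W/4$. It is thus at least $W/8$ with probability at least $1/8>e^{-t}$. On that event, the squared Frobenius error is at least $\zeta^2W/(8k)$. This gives the second term of (7).

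For the first term, take $\Theta^*=\pm\zeta E_{11}$ with $\zeta=c(t/n)^\gamma$, so that $\mathsf H^2\le t/(4n)$. The Hellinger affinity of the two samples is at least $e^{-t/4}$. Every test therefore errs with probability at least $e^{-t/2}/4>e^{-t}$ under one of the two hypotheses. The two matrices are $2\zeta\sqrt{\mu_1}$ apart. Choosing the construction that corresponds to the larger term of (7) completes the proof. □

**Proof of Theorem 3.** We hide a block of small variance and place the signal inside it. We then show that, for polynomials of low degree, this model is comparable to one with no such block.

*Step 1: the prior.* Let $U,V$ be independent and uniform among the $p\times r$ matrices with orthonormal columns. Put

$$v=UV^\top/\sqrt r,\qquad\Theta^*=\kappa\zeta v,\qquad\Sigma=I-(1-\kappa^{-2})\,VV^\top\otimes UU^\top.$$

Let $\mathrm{vec}(X)\sim N(0,\Sigma)$, and draw $Y$ from $P_{\langle X,\Theta^*\rangle}$.

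To check (C2), take $A_0=I-(1-\kappa^{-1})UU^\top$ and $B_0=I-(1-\kappa^{-1})VV^\top$. The eigenvalues of $B_0\otimes A_0$ are $\kappa^{-2},\kappa^{-1},1$. On the corresponding eigenspaces, $\Sigma$ equals $\kappa^{-2},1,1$.

The matrices $N_i=\kappa U^\top X_iV$ are standard Gaussian, and $\langle X_i,\Theta^*\rangle=\zeta Z_i$ with $Z_i=\operatorname{tr}(N_i)/\sqrt r$. The pairs $(N_i,Y_i)$ are independent of $(U,V)$. Define

$$z_i=\mathbb E[Z_i|Y_i]/\kappa,\qquad\Xi_i=N_i/\kappa-z_iI/\sqrt r.$$

Let $J$ be the isometry $(\Xi_i)_i\mapsto(U\Xi_iV^\top)_i$. Then the array $\mathbf X=(X_i)_i$ can be written as

$$\mathbf X=(z_iv)_i+J\Xi+(I-JJ^\top)\mathbf G,\tag{14}$$

with $\mathbf G$ an independent standard Gaussian array.

*Step 2: typical responses.* By symmetry, $z_i=0$ on $\{Y_i=0\}$. Lemma 2 then gives $\kappa^2\mathbb Ez_i^2\le\mathbb E[Z_i^21_{Y_i\ne0}]\le C\zeta^{1/\gamma}$. Choose $\zeta=c'(\kappa^2rp/n)^\gamma$ with $c'$ small. With probability at least $0.9$,

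$$\Lambda^2:=\sum_iz_i^2\le rp/128^2.\tag{15}$$

Use an orthonormal basis of $\mathbb R^{r\times r}$ that starts with $I/\sqrt r$. Given $\mathbf Y=(Y_i)_i$, the $nr^2$ coordinates of $\Xi$ are independent and centered. By Cauchy–Schwarz and Jensen's inequality, each coordinate $\xi$ satisfies $\mathbb Ee^{\xi^2/2}\le\mathbb Ee^{2Z_1^2/\kappa^2}\le\sqrt2$.

Let $h_\ell$ be the orthonormal Hermite polynomials, indexed by multi-indices. Put $c_\ell=\mathbb E[h_\ell(\Xi)|\mathbf Y]$ and $\Gamma_s=\sum_{|\ell|=s}c_\ell^2$. In one variable, $|h_j(x)|\le e^{x^2/4}$ for all $j$ [14]. The coefficients $c_\ell$ factor over the coordinates, and factors of order one vanish. Hence

$$\mathbb E\sum_s\Gamma_sx^s\le(1+3x^2)^{nr^2}\qquad(0\le x\le1/2).$$

Take $x=1/(2r\sqrt n)$. With probability at least $0.9$,

$$\Gamma_s\le30(2r\sqrt n)^s\quad\text{for all }s.\tag{16}$$

Fix $\mathbf Y$ satisfying (15) and (16). From now on, $\mathbb E$ is conditional on $\mathbf Y$.

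*Step 3: a reference model.* Let $\mathbb E'$ refer to the model $X_i=z_iv+G_i$, with the same prior on $(U,V)$. Let $F$ be a polynomial. In (14), average $F$ over $\mathbf G$ and expand the result in Hermite polynomials of $\Xi$. By Gaussian integration by parts, the coefficient of $h_\ell$ is $(\ell!)^{-1/2}$ times the Gaussian mean of the $\ell$-th derivative. Therefore

$$\mathbb E[F(\mathbf X)|U,V]=\sum_{s\ge0}\mathbb E'\big[\langle J^{\otimes s}\tau_s,\nabla^sF(\mathbf X)\rangle\,\big|\,U,V\big].\tag{17}$$

Here $\tau_s$ is the symmetric tensor whose entries of type $\ell$ equal $c_\ell\sqrt{\ell!}/s!$. It does not depend on $(U,V)$. In the Euclidean tensor norm, $\|\tau_s\|^2=\Gamma_s/s!\le\Gamma_s$, and $\tau_0=1$.

*Step 4: the reference posterior.* In the reference model, the posterior density of $(U,V)$ is proportional to $\exp\{\operatorname{tr}(U^\top MV)\}$, where $M=r^{-1/2}\sum_iz_iX_i$. We have $M=r^{-1/2}(\Lambda^2v+\Lambda G_0)$ with $G_0$ standard Gaussian, and $\mathbb P(\|G_0\|_{op}>3\sqrt p)\le e^{-p/2}$. By (15), given any $(U,V)$, the event $\mathcal G=\{\|M\|_{op}\le p/32\}$ fails with probability at most $e^{-p/2}$.

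Lift the posterior to $SO(p)^2$ with the Frobenius metric, whose Ricci curvature is $(p-2)/4$. Along the geodesic generated by skew matrices $(W_1,W_2)$, the second derivative of the log density has absolute value at most $\|M\|_{op}(\|W_1\|_F+\|W_2\|_F)^2$. On $\mathcal G$, the Bakry–Émery curvature is thus at least $(p-2)/4-p/16\ge p/16$. It follows that 1-Lipschitz functions are sub-Gaussian with variance proxy $C/p$ [1, Section 4.4].

For unit vectors $x,y$, the function $x^\top Uy$ is 1-Lipschitz. It has posterior mean zero, by the symmetry $(U,V)\mapsto(-U,-V)$. The same is true of $x^\top Vy$. Let $(U,V)$ and $(\bar U,\bar V)$ be independent posterior draws, and put $\omega=\|U^\top\bar U\|_{op}\|V^\top\bar V\|_{op}$. A net argument in $\mathbb R^r$ and Cauchy–Schwarz give, on $\mathcal G$,

$$\mathbb E'[\omega^s|\mathbf X]\le\{C(r+s)/p\}^s.$$

Now $\|J^\top\bar J\|_{op}=\omega$ and $|\langle v,\bar v\rangle|\le\omega$. The squared norm of a posterior mean is the expected inner product of two independent draws. Fix a small constant $\eta>0$, and then take $c$ in the theorem small enough. Since $r\sqrt n(r+D)D\le\sqrt c\,p$, (16) gives, on $\mathcal G$,

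$$\begin{aligned}
\|\mathbb E'[J^{\otimes s}\tau_s|\mathbf X]\|^2&\le\Gamma_s\,\mathbb E'[\omega^s|\mathbf X]\le(\eta^2/D)^s,&&1\le s\le2D,\\
\|\mathbb E'[v\otimes J^{\otimes s}\tau_s|\mathbf X]\|^2&\le\Gamma_s\,\mathbb E'[\omega^{s+1}|\mathbf X]\le\eta^2(\eta^2/D)^s,&&0\le s\le D.
\end{aligned}\tag{18}$$

*Step 5: the risk.* Let $\hat\Theta$ have degree $D$. Put $F=\|\hat\Theta\|_F^2$ and $S^2=\mathbb E'F$. Given $(U,V)$, the reference model is Gaussian with identity covariance. The Hermite expansion therefore gives $\mathbb E'\|\nabla^j\hat\Theta\|^2\le D^jS^2$. By the Leibniz rule, $\mathbb E'\|\nabla^sF\|\le2^sD^{s/2}S^2$.

Gaussian hypercontractivity gives $\|g\|_{L^4}^2\le3^D\|g\|_{L^2}^2$ for polynomials of degree at most $D$. Applying it conditionally on $(U,V)$, together with Cauchy–Schwarz, we get

$$\mathbb E'[1_{\mathcal G^c}\|\nabla^sF\|]\le e^{-p/4}3^D2^sD^{s/2}S^2,\qquad\mathbb E'[1_{\mathcal G^c}\|\nabla^s\hat\Theta\|]\le e^{-p/4}D^{s/2}S.$$

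By (16), $2^sD^{s/2}\|\tau_s\|\le6p^D$ for $s\le2D$. Moreover $12D(3p)^De^{-p/4}\le\eta$ for small $c$, because $1\le D^2\le\sqrt c\,p$.

Apply (17) to $F$ and to $\langle\hat\Theta,v\rangle$, average over $(U,V)$, and condition on $\mathbf X$ in each term. Use (18) on $\mathcal G$ and the preceding bounds on $\mathcal G^c$. For small $\eta$,

$$|\mathbb EF-S^2|\le\Big(\sum_{s\ge1}(2\eta)^s+\eta\Big)S^2\le\frac{S^2}2,\qquad|\mathbb E\langle\hat\Theta,v\rangle|\le\Big(\sum_{s\ge0}\eta^{s+1}+\eta\Big)S\le\frac S2.$$

Consequently,

$$\mathbb E\|\hat\Theta-\kappa\zeta v\|_F^2\ge S^2/2-\kappa\zeta S+\kappa^2\zeta^2\ge\kappa^2\zeta^2/2.$$

The responses satisfy (15) and (16) with probability at least $0.8$. The unconditional risk is thus at least $0.4\,\zeta^2/\rho_l$, which proves the theorem. □
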